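# The Number of Local Sums Needed for Design-Adaptive Logistic and Poisson Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A local least-squares fit is computed from a fixed number of sums and reproduces polynomials under every nondegenerate design. The one-step estimator of Fan and Chen brings the same cost to local quasi-likelihood, with a guarantee for each fixed regression function and design. We determine how far such a guarantee can be made uniform in the logistic and Poisson models.

Consider deterministic procedures that see the data only through $k$ sums, linear in the response but otherwise arbitrary, chosen adaptively in $J$ passes. Let the canonical function be a bounded polynomial of given degree $p\ge1$, with oscillation of order $\omega\le1/2$ on the smoothing window. When the sums are replaced by their expectations and $k/J$ exceeds a constant, the smallest worst-case error over uniformly nondegenerate designs is $\omega^{k^{\Theta(J)}}$. The lower bound uses designs that are close to uniform in total variation but whose densities are not bounded below. The upper bound comes from a new iteration.

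Now take $N$ observations in the window, and allow each average a perturbation of $N^{-1/2}/\log N$ times the size of its weights. Uniform root-$N$ accuracy is then attainable with a bounded number of sums if and only if $\omega\le N^{-c}$ for some $c>0$. For fixed $\omega$, order $\log\log N/\log\log\log N$ sums are necessary and sufficient.

**Keywords and Phrases.** Design adaptation, generalized linear models, lower bounds, one-step estimation, statistical queries.

**AMS subject classifications.** Primary 62G08; secondary 62J12, 68Q17.

## 1 Introduction

Local polynomial least squares is both cheap and insensitive to the design (Fan, 1992). A few weighted sums determine the fit, and a polynomial regression function is recovered without bias wherever the design points lie. Local quasi-likelihood (Fan, Heckman and Wand, 1995) has the corresponding consistency property on the scale of the link function, but it must be computed by iteration.

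Fan and Chen (1999), building on an idea of Bickel (1975), proposed to stop after one Newton-Raphson step from the least-squares fit. Their estimator takes two passes through the data and a fixed number of sums. For a fixed regression function and a fixed design density, continuous and positive at the point of interest, it has the same limit law as the fully iterative estimator.

The fully iterative estimator has a stronger property. Its accuracy is uniform over nondegenerate designs, and it does not need the regression function to be nearly constant on the window. This matters on steep parts of a curve, and for the large bandwidths that are appropriate near a parametric model. We ask whether any estimator built from a few sums can have this property. We allow any initial estimator, any number of kernels and bandwidths, and any deterministic rule for combining the sums.

We show that it cannot, and we find the order of the number of sums required. With $k$ sums in $J$ passes, the number of correct digits can be multiplied by $k^{\Theta(J)}$ and by no more, provided that $k/J$ exceeds a constant. In the sampling model of Section 4, bounded cost is therefore compatible with uniform accuracy exactly when the oscillation of the curve on the window is polynomially small in the local sample size $N$. This condition holds for a fixed curve and a bandwidth of the optimal order. If the oscillation is merely bounded, order $\log\log N/\log\log\log N$ sums are needed. That many also suffice, which improves on the $\log\log N$ obtained from quadratic convergence.

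Several lines of work are related.

- Sufficient numbers of Newton steps from a given initial estimator were studied by Robinson (1988) and Cheng (2010).
- Huggins, Adams and Broderick (2017) approximate the log-likelihood by a polynomial. In one pass they obtain an error that is exponentially small in the degree, which corresponds to the case $J=1$ of our upper bound.
- Doubly exponential limits on convergence are known for methods that evaluate a general function and its derivatives. See Arjevani, Shamir and Shiff (2019), and the proof by Colbrook (2026) of the conjecture of Kung and Traub (1974). Those limits do not govern our problem, because a statistician may change the estimating equation. Our iteration exceeds them in this way.
- Munteanu *et al.* (2018) and Jenkinson Alvarez (2026) rule out small summaries for optimizing the logistic loss of arbitrary data.
- Our framework is a version of the statistical query model of Kearns (1998). The general characterization of Feldman (2017) loses factors much larger than the quantities studied here. The bounds of Dagan and Feldman (2019) concern nonadaptive queries in high dimension.

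We know of no earlier quantitative lower bound for arbitrary adaptive sums in a correctly specified regression of this kind with one covariate.

Section 2 describes the model, the class of procedures and the new iteration. Section 3 gives the lower and upper bounds, and Section 4 applies them to one-step estimation. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Estimation from local sums

### 2.1 The local model

Fix a point $x$ and a bandwidth $h$. Condition on the number $N$ of observations in $[x-h,x+h]$, and put $U_i=(X_i-x)/h$ for these observations. Then $(U_i,Y_i)$, $i=1,\dots,N$, is a random sample from a law $P$ with $|U|\le1$. We write $P\psi$ for an expectation and $P_N\psi$ for a sample average.

Let $m(u)=E(Y|U=u)$ and $\eta(u)=g\{m(u)\}$, where $g$ is the logit or the logarithm. The target is $\eta(0)$.

Fix a degree $p\ge1$, a number $R\ge1$ and a kernel $0\le K\le1$ with positive integral over $[-1,1]$. Put $z(u)=(1,u,\dots,u^p)^T$. Fix $\lambda_0>0$ smaller than the least eigenvalue of $\frac12\int_{-1}^1Kzz^Tdu$. For $0<\omega\le1/2$ let
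$$\Theta=\{\beta:\ |\beta_0|\le R,\ \ |\beta_1|+\dots+|\beta_p|\le R\omega\}.$$
For $0\le\Delta\le1$, let $\mathcal P(\omega,\Delta)$ be the class of laws satisfying the following conditions.

1. $\sup_{|u|\le1}|\eta(u)-\beta^{*T}z(u)|\le\Delta$ for some $\beta^*\in\Theta$.
2. The least eigenvalue of $P(Kzz^T)$ is at least $\lambda_0$.
3. $\operatorname{var}(Y|U)\le R\,m(U)$.

Here $\Delta$ is the Taylor remainder, ordinarily of order $h^{p+1}$, and $\omega$ measures the oscillation of $\eta$ on the window. Condition 3 holds for Bernoulli and Poisson responses. Unless called absolute, constants may depend on $p,R,K,\lambda_0$.

### 2.2 Procedures based on local sums

A *local sum* is an average of a function
$$\psi(u,y)=A(u)+B(u)y,\tag{2.1}$$
where $A$ and $B$ are bounded Borel functions. Put $\|\psi\|=\sup(|A|+|B|)$. For binary responses every bounded Borel function has the form (2.1). For any response, so do the terms of a weighted least-squares fit and of all derivatives of a local quasi-likelihood.

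Let $1\le J\le k$. A *$(J,k)$-procedure* makes at most $J$ passes. In each pass it names some functions (2.1), chosen deterministically from the answers received so far, and obtains one number for each. It names at most $k$ functions in all. Its output is any measurable function of the answers, and the procedure may depend on $N$ and on the class $\mathcal P(\omega,\Delta)$. For example, one Newton-Raphson step from a local linear least-squares fit is a $(2,10)$-procedure.

We consider two kinds of answers.

- *Exact answers* are the expectations $P\psi$. They isolate the error that is due to the procedure from sampling error.
- *Sample answers with tolerance $\tau$* are numbers $\widehat P\psi$, otherwise arbitrary, with
$$|\widehat P\psi-P_N\psi|\le\tau\|\psi\|.\tag{2.2}$$

Some convention like (2.2) is unavoidable, since a single real number can encode a finely binned sample. We will take $\tau=o(N^{-1/2})$.

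### 2.3 An iteration that reuses moments

Let $W=1-Y$ for the logit link and $W=1$ for the log link. In both cases $m(U)=e^{\eta(U)}E(W|U)$. Write $q_\alpha(u)=\alpha_1u+\dots+\alpha_pu^p$. When $\Delta=0$, the vector $\beta^*$ minimizes the convex function
$$\bar G_\alpha(\beta)=e^{-\beta_0}P\{Ye^{q_\alpha-q_\beta}\}+\beta^TP\{We^{q_\alpha}z\}\tag{2.3}$$
for every $\alpha$. For $\alpha=0$ this is the calibration loss of Tan (2020) in the logit case, and the negative gamma quasi-likelihood in the log case.

The weight $e^{q_\alpha}$ has two effects. The second term of (2.3) needs only $p+1$ new sums for each $\alpha$. When $\beta$ is near $\alpha$, the first term is determined to high order by moments that do not depend on $\alpha$ at all.

Let $T_d(s)=\sum_{i=0}^ds^i/i!$. In the first pass obtain $\widehat P(YU^i)$ for $0\le i\le pd$, and extend $\widehat P$ linearly to their span. Start from $\widehat\beta^{(0)}=0$. In pass $j=1,\dots,J$ put $\alpha=\widehat\beta^{(j-1)}$, obtain $\widehat P(We^{q_\alpha}z)$, and let $\widehat\beta^{(j)}$ minimize over $\Theta$ the function
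$$\widehat G_\alpha(\beta)=e^{-\beta_0}\widehat P\{Y\,T_d(q_\alpha-q_\beta)\}+\beta^T\widehat P\{We^{q_\alpha}z\}.\tag{2.4}$$
The minimization does not revisit the data. The whole procedure uses $pd+1+(p+1)J$ sums.

## 3 Accuracy with $J$ passes and $k$ sums

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\delta,\omega\le1/2$ and $k\ge2$, and let $g$ be the logit or the log link. For every $(J,k)$-procedure there is a law with Bernoulli or Poisson responses, respectively, such that*

- *$\eta(u)=t(1+u)/2$ for some $t\in[0,\omega]$;*
- *$U$ has a density that is at most $1+\delta$ times the uniform density on $[-1,1]$;*
- *with exact answers, the output $\widehat\eta$ satisfies $|\widehat\eta-\eta(0)|\ge(\delta\omega)^{k^{CJ}}$.*

The design is within $\delta$ of uniform in total variation. The bound does not depend on the size or smoothness of the functions $A$ and $B$.

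The iteration of Section 2.3 converges with order $d$, although each pass after the first costs only $p+1$ sums.

**Theorem 2.** *There are constants $d_0$ and $C$ such that the following hold for all $d\ge d_0$, $J\ge1$ and $P\in\mathcal P(\omega,\Delta)$. With exact answers and $\Delta=0$,*
$$\|\widehat\beta^{(J)}-\beta^*\|_1\le\omega^{d^J}.$$
*With sample answers of tolerance $\tau$,*
$$\big\{E\|\widehat\beta^{(J)}-\beta^*\|_1^2\big\}^{1/2}\le2\omega^{d^J}+C(N^{-1/2}+\Delta+\tau).$$

Let $\mathcal E(J,k)$ be the infimum, over $(J,k)$-procedures with exact answers, of the worst-case error $|\widehat\eta-\eta(0)|$ over $\mathcal P(\omega,0)$.

**Corollary 1.** *There is a constant $C_1$ such that, for $k\ge C_1J$,*
$$\omega^{k^{C_1J}}\le\mathcal E(J,k)\le\omega^{k^{J/2}}.\tag{3.1}$$
*The lower bound holds for all $k\ge\max(J,2)$.*

For the lower bound, fix $\delta$ so small that the designs of Theorem 1 satisfy Condition 2, and use $\delta\ge\omega^{\log_2(1/\delta)}$. For the upper bound take $d=\lfloor k/(2p+2)\rfloor$. If $C_1$ is large, then $d\ge\max(d_0,k^{1/2})$, and the number of sums is at most $(p+1)(d+J)\le k$.

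If the number of passes is unrestricted, (3.1) shows that the best error with $k$ sums is $\omega^{k^{\Theta(k)}}$ as $k\to\infty$. An iteration of fixed order guarantees only $\omega^{2^{\Theta(k)}}$.

## 4 Application to one-step estimation

Let $N\to\infty$, let $\omega_N\le1/2$ be any positive sequence, and let $\Delta_N=O(N^{-1/2})$. The last condition corresponds to a bandwidth of at most the optimal order. Put
$$\tau_N=\frac{N^{-1/2}}{\log N},\qquad \rho_N=\frac{\log N}{\log(1/\omega_N)}.$$
The *maximum risk* of a procedure is the supremum of $E\{\widehat\eta-\eta(0)\}^2$ over $\mathcal P(\omega_N,\Delta_N)$ and over sample answers with tolerance $\tau_N$. The fully iterative estimator $\widehat\beta_{MLE}$ solves
$$P_N\big[Kz\{Y-g^{-1}(\beta^Tz)\}\big]=0.\tag{4.1}$$

**Theorem 3.** *In this setting the following hold.*

*(a) If $d\ge d_0$ and $d^J\ge\rho_N$, then $\widehat\beta^{(J)}_0$ has maximum risk $O(N^{-1})$. One Newton-Raphson step for (4.1) from $\widehat\beta^{(J)}$, which takes $3p+2$ more sums, differs from $\widehat\beta_{MLE}$ by $o_P(N^{-1/2})$, uniformly over the laws and the answers.*

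*(b) There is a constant $C_2$ such that every sequence of $(J,k)$-procedures with $k\ge2$ and $k^{C_2J}\le\rho_N$ has maximum risk at least $N^{-1/2}$ for all large $N$. This remains true if the laws are restricted to linear $\eta$, Bernoulli or Poisson responses, and smooth positive design densities, which may depend on $N$.*

Part (a) supplies an initial estimator for which the equivalence of Fan and Chen holds uniformly. Part (b) says that a substantially cheaper procedure loses the rate of convergence itself.

**Corollary 2.** *Consider sequences of procedures with maximum risk $O(N^{-1})$.*

*(i) One with a bounded number of sums exists if and only if $\omega_N\le N^{-c}$ for some $c>0$ and all large $N$.*

*(ii) If $\rho_N\to\infty$, the number of sums that is necessary and sufficient has order $\log\rho_N/\log\log\rho_N$. For fixed $\omega$ this order is*
$$\frac{\log\log N}{\log\log\log N}.$$

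*(iii) For fixed $\omega$ and a fixed number $J$ of passes, at least a constant multiple of $(\log N)^{1/(C_2J)}$ sums are necessary, and $O\{(\log N)^{1/J}\}$ sums are sufficient.*

Necessity follows in each case from $k^{C_2J}>\rho_N$ and $J\le k$. For sufficiency, take $J=1$ in (i), take $d=J=\lceil2\log\rho_N/\log\log\rho_N\rceil$ in (ii), and take $d=\lceil\rho_N^{1/J}\rceil$ in (iii).

Suppose that the curve is fixed and smooth, and that $h\asymp n^{-1/(2p+3)}$ and $N\asymp nh$, where $n$ is the total sample size. One may then take $\omega_N\asymp h$, so that $\rho_N\to2p+2$. This is case (i). If instead only the size of the curve on the window and its $(p+1)$th derivative are bounded, the fully iterative estimator keeps its rate in probability. However, $\omega_N$ then need not decrease, and we are in case (ii).

## 5 Concluding remarks

The one-step idea extends to all uniformly nondegenerate designs, at bounded cost, as long as the oscillation of the curve on the window is polynomially small. Among procedures based on local sums it extends no further. Beyond that range the cost must grow, and the iteration (2.4) attains the least possible order of growth.

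The lower bound has three restrictions.

- It uses design densities with no common positive lower bound. Given such a bound, an accurate initial estimator can be read off from $p+1$ narrow intervals fixed in advance.
- It does not cover randomized procedures, or procedures that inspect individual observations. Either device may help to find narrow intervals that contain data.
- For count data it covers only sums that are linear in the response.

We have not determined the best constant in the exponent of (3.1). We also do not know the answer for the probit link, for which we have no analogue of (2.3).

## References

Arjevani, Y., Shamir, O. and Shiff, R. (2019), "Oracle complexity of second-order methods for smooth convex optimization", *Math. Program.*, 178, 327–360.

Barthe, F. (1998), "On a reverse form of the Brascamp-Lieb inequality", *Invent. Math.*, 134, 335–361.

Bickel, P.J. (1975), "One-step Huber estimates in the linear model", *J. Amer. Statist. Assoc.*, 70, 428–434.

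Cheng, G. (2010), "How many iterations are sufficient for semiparametric estimation?", arXiv:1009.2111.

Colbrook, M.J. (2026), "Adversarial Wronskians: a proof of the Kung–Traub conjecture", arXiv:2610.40660.

Dagan, Y. and Feldman, V. (2019), "Interaction is necessary for distributed learning with privacy or communication constraints", arXiv:1911.04014.

Fan, J. (1992), "Design-adaptive nonparametric regression", *J. Amer. Statist. Assoc.*, 87, 998–1004.

Fan, J. and Chen, J. (1999), "One-step local quasi-likelihood estimation", *J. Royal Statist. Soc. B*, 61, 927–943.

Fan, J., Heckman, N.E. and Wand, M.P. (1995), "Local polynomial kernel regression for generalized linear models and quasi-likelihood functions", *J. Amer. Statist. Assoc.*, 90, 141–150.

Feldman, V. (2017), "A general characterization of the statistical query complexity", *Proc. COLT*; arXiv:1608.02198.

Forster, J. (2002), "A linear lower bound on the unbounded error probabilistic communication complexity", *J. Comput. System Sci.*, 65, 612–625.

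Huggins, J.H., Adams, R.P. and Broderick, T. (2017), "PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference", arXiv:1709.09216.

Jenkinson Alvarez, R. (2026), "Prediction is not a sufficient memory state", arXiv:2610.13881.

Kearns, M. (1998), "Efficient noise-tolerant learning from statistical queries", *J. ACM*, 45, 983–1006.

Kung, H.T. and Traub, J.F. (1974), "Optimal order of one-point and multipoint iteration", *J. ACM*, 21, 643–651.

Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D.P. (2018), "On coresets for logistic regression", arXiv:1805.08571.

Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Tan, Z. (2020), "Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data", *Biometrika*, 107, 137–158.

## Appendix: Proofs of Theorems 1–3

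Theorem 1 is proved by choosing the answers one pass at a time, in the manner of the resisting oracles of Nemirovsky and Yudin (1983). The main ingredient is Lemma 2. It says that ratios of functions from a space of small dimension cannot closely approximate $e^{tv}$ for every $t$ in an interval, even on small sets that depend on $t$. Lemmas 3 and 4 convert this into answers that are consistent with an interval of values of $t$.

For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\|\cdot\|_F$ for the Frobenius norm and $|E|$ for Lebesgue measure.

### A.1 Approximation of exponentials by ratios

The first lemma rescales coordinates by minimizing a log-determinant. This device is due to Barthe (1998) and is closely related to the scaling of Forster (2002). Here we follow the minimizer as a parameter varies.

**Lemma 1.** *Let $M\ge2$ and $\nu=6M^4$. Let $x_1<\dots<x_\nu$ lie in $[0,D]$ with gaps at least 1, and put $X=\operatorname{diag}(x_j)$. Let $V\subset\mathbb R^\nu$ be a subspace of dimension at most $M$. There are a nonzero diagonal matrix $\Omega$ and a number $s^*\in[0,512MD]$ such that*
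$$|a^Tb|\le\tfrac12\|a\|\,\|b\|\qquad\text{for all }a\in\Omega V,\ b\in e^{s^*X}\Omega V.$$

**Proof.** As long as the space contains a nonzero vector supported on at most $5M^3$ coordinates, delete those coordinates and restrict the space to the others. Each deletion lowers the dimension, so at most $5M^4<\nu$ coordinates are deleted. We set $\Omega=0$ on them and work with the remaining ones. If the restricted space is $\{0\}$, take $\Omega=1$ on the remaining coordinates. Otherwise let the columns of $Q$ be a basis of it. The matrix $Q$ keeps full column rank after removal of any $5M^3$ rows.

Define $\Phi(\theta)=\log\det(Q^Te^{\operatorname{diag}\theta}Q)$, and let $\Pi_\theta$ be the orthogonal projection onto $e^{\operatorname{diag}\theta/2}V$. Differentiation gives, with $\Xi=\operatorname{diag}\xi$,
$$\frac{\partial\Phi}{\partial\theta_j}=(\Pi_\theta)_{jj},\qquad \xi^T\Phi''(\theta)\xi=\|(I-\Pi_\theta)\Xi\Pi_\theta\|_F^2.\tag{A.1}$$
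Apart from the $5M^3$ largest, all $|\theta_j|$ are at most $\|\theta\|_1/(5M^3)$. The corresponding rows of $Q$ contain a nonzero maximal minor. By the Cauchy-Binet formula,
$$\Phi(\theta)\ge-\|\theta\|_1/(5M^2)-c,$$
with $c$ independent of $\theta$. Write $\mathbf x=(x_j)$. For each $s$, the function
$$\Psi(\theta,s)=\Phi(\theta)+\Phi(\theta+2s\mathbf x)+\frac1{2M^2}\sum_j\log\cosh\theta_j$$
therefore tends to infinity with $\|\theta\|_1$. Its Hessian in $\theta$ is positive definite. Hence it has a unique minimizer $\theta(s)$, which is smooth in $s$ by the implicit function theorem.

Put $\Pi=\Pi_{\theta(s)}$ and $\widetilde\Pi=\Pi_{\theta(s)+2s\mathbf x}$. Stationarity and $|\tanh|\le1$ give
$$\Pi_{jj}+\widetilde\Pi_{jj}\le1/(2M^2)\quad\text{for all }j.\tag{A.2}$$
Let $H(s)=\Psi(\theta(s),s)$. Then $H'(s)=2\sum_jx_j\widetilde\Pi_{jj}\in[0,2MD]$. By the mean-value theorem, $H''(s^*)\le1/256$ for some $s^*\in[0,512MD]$. Fix $s=s^*$ and $\xi=\theta'(s^*)$. By stationarity, $H''(s^*)$ is the second derivative of $\Psi$ in the direction $(\xi,1)$. So (A.1) yields
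$$\|(I-\Pi)\Xi\Pi\|_F^2+\|(I-\widetilde\Pi)(\Xi+2X)\widetilde\Pi\|_F^2\le1/256.$$

Choose an orthonormal basis $(y_i)$ of the range of $\Pi$ with $\Pi\Xi y_i=\lambda_iy_i$. Then $\sum_i\|(\Xi-\lambda_i)y_i\|^2\le1/256$. Let $\mathcal G$ be the set of $j$ such that $|\xi_j-\lambda_i|<1/2$ for some $i$. It follows that
$$\sum_{j\notin\mathcal G}\Pi_{jj}=\sum_i\sum_{j\notin\mathcal G}y_{ij}^2\le1/64.$$
Define $\widetilde\lambda_i$ and $\widetilde{\mathcal G}$ in the same way from $\widetilde\Pi$ and $\Xi+2X$. If $j\in\mathcal G\cap\widetilde{\mathcal G}$, then $2x_j$ is at distance less than 1 from one of the at most $M^2$ numbers $\widetilde\lambda_{i'}-\lambda_i$. Since the $2x_j$ have gaps at least 2, there are at most $M^2$ such $j$.

Take $\Omega=e^{\operatorname{diag}\theta(s^*)/2}$. Unit vectors $a\in\Omega V$ and $b\in e^{s^*X}\Omega V$ satisfy $a_j^2\le\Pi_{jj}$ and $b_j^2\le\widetilde\Pi_{jj}$. Sum separately over $j\notin\mathcal G$, $j\notin\widetilde{\mathcal G}$ and $j\in\mathcal G\cap\widetilde{\mathcal G}$. The Cauchy-Schwarz inequality and (A.2) give
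$$|a^Tb|\le\frac18+\frac18+M^2\cdot\frac1{4M^2}=\frac12.\qquad\square$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $V$ be a space of real Borel functions on $[0,1]$ of dimension at most $M$, where $M\ge2$. Let $0<\gamma\le1/2$, let $I\subset[0,1]$ be a closed interval of length $r>0$, and put $\epsilon=(\gamma r)^{M^{C_0}}$. Then there is $t\in I$ such that, for all $a,b\in V$, the set*
$$E_t(a,b)=\{v:\ b(v)\ne0,\ \ |e^{tv}b(v)-a(v)|\le\epsilon e^{tv}|b(v)|\}$$
*has measure less than $\gamma$.*

**Proof.** Suppose not. Put
$$\nu=6M^4,\quad D=4\nu^2,\quad S=512MD,\quad L=10MDS,\quad n_1=\lceil2L/\gamma\rceil.$$

*Step 1: a common set.* Take $n_1$ points of $I$ with spacing $r/n_1$. For each, choose a set $E_t(a,b)$ of measure at least $\gamma$. If $E^*$ is the set of points that lie in at least $L$ of these sets, then $n_1\gamma\le L+n_1|E^*|$, so $|E^*|\ge\gamma/2$. Hence some $L$ of the sets, belonging to $t_1,\dots,t_L$ say, have an intersection $E$ of measure at least $\kappa=\gamma/(2n_1^L)$.

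*Step 2: well-spaced points.* Divide $[0,1)$ repeatedly into $D$ equal parts. Let $i_0$ be the least integer with $D^{-i_0/2}\le\kappa$. If every interval of generation less than $i_0$ had fewer than $2\nu=D^{1/2}$ children meeting $E$, we would have $|E|<D^{-i_0/2}\le\kappa$. So some interval has at least $2\nu$ children meeting $E$, and their length $w$ satisfies $\kappa^2/D\le w\le1/D$.

Using every second one of these children, choose $v_1<\dots<v_\nu$ in $E$. The numbers $x_j=(v_j-v_1)/w$ lie in $[0,D]$ and have gaps at least 1. The numbers $s_l=wt_l$ lie in $[0,1/D]$ and have gaps at least
$$\mu=\kappa^2r/(Dn_1).$$
Let $V_0\subset\mathbb R^\nu$ be the restriction of $V$ to the points $v_j$. We have $e^{t_lv_j}=e^{t_lv_1}e^{s_lx_j}$, and the first factor can be absorbed into $b$. Thus for each $l$ there are $a_l,b_l\in V_0$ with
$$b_{lj}\ne0,\qquad |e^{s_lx_j}b_{lj}-a_{lj}|\le e\,\epsilon\,|b_{lj}|\qquad\text{for all }j.\tag{A.3}$$

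*Step 3: interpolation.* Apply Lemma 1 to $V_0$. Since $\Omega b_l\neq0$, the space $\Omega V_0$ is not $\{0\}$. Let the columns of $Q$ be an orthonormal basis of it, and define
$$\Gamma(s)=\det\{Q^Te^{sX}(I-QQ^T)e^{sX}Q\}.$$
This is an entire function with $|\Gamma(s)|\le e^{2MD|s|}$.

At $s=s^*$, all eigenvalues of the matrix are at least $3/4$, by Lemma 1 and because $s^*X\ge0$. At $s=s_l$, all eigenvalues lie in $[0,e^2]$. Testing on $\Omega b_l$ and using (A.3) shows that the least one is at most $e^2\epsilon^2$. Therefore
$$\Gamma(s^*)\ge(3/4)^M,\qquad 0\le\Gamma(s_l)\le e^{2M}\epsilon^2.$$

The polynomial interpolating $\Gamma$ at $s_1,\dots,s_L$ is bounded at $s^*$ by $L(S/\mu)^Le^{2M}\epsilon^2$. By Cauchy's estimate on discs of radius $2S$, the interpolation error at $s^*$ is at most
$$\frac{S^L}{L!}\max_{[0,S]}|\Gamma^{(L)}|\le e^{6MDS}2^{-L}=(e^6/2^{10})^{MDS}\le\tfrac12(3/4)^M.$$
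Consequently
$$2\log(1/\epsilon)\le\log(2L)+3M+L\log(S/\mu).$$
Now $S/\mu=4SDn_1^{2L+1}/(\gamma^2r)$ and $n_1\le3L/\gamma$. So the right side is at most $CL^3\log\{1/(\gamma r)\}$, with $C$ absolute. As $L$ is a fixed polynomial in $M\ge2$, this contradicts the definition of $\epsilon$ when $C_0$ is large enough. $\square$

### A.2 Proof of Theorem 1

Put $v=(1+u)/2\in[0,1]$ and $m_t(v)=g^{-1}(tv)$. Let $\mathcal F(\Lambda,E)$ be the set of probability densities on $[0,1]$ that are bounded by $\Lambda$ and vanish on $E$. It is convex and weakly compact in $L_2$.

Call a bounded vector-valued function $F$ *$(\Lambda,\gamma)$-balanced* if, for every Borel set $E$ with $|E|\le\gamma$, some $f\in\mathcal F(\Lambda,E)$ has $\int Ff=0$.

**Lemma 3.** *If $F$ is $(\Lambda,\gamma)$-balanced and $\phi$ is a bounded Borel function, then $(F,\phi-c)$ is $(\Lambda,\gamma/2)$-balanced for some number $c$.*

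**Proof.** For $|E|\le\gamma$, the set
$$\mathcal I(E)=\Big\{\int\phi f:\ f\in\mathcal F(\Lambda,E),\ \int Ff=0\Big\}$$
is a nonempty compact interval. If $|E|,|E'|\le\gamma/2$, then $\mathcal I(E)\cap\mathcal I(E')$ contains $\mathcal I(E\cup E')$. Compact intervals that meet pairwise have a common point, and we take it as $c$. $\square$

**Lemma 4.** *Let $V,\gamma,\epsilon$ be as in Lemma 2, and let $t_0$ be the point given by that lemma. Let $F_t=\mathbf A+m_t\mathbf B$, where the coordinates of $\mathbf A$ and $\mathbf B$ are bounded and belong to $V$. Suppose that $F_{t_0}$ is $(\Lambda,2\gamma')$-balanced, with $\gamma'\ge\gamma$. Then $F_t$ is $(\Lambda e^{2\gamma},\gamma')$-balanced whenever $|t-t_0|\le\gamma\epsilon/8$.*

**Proof.** Fix a set $E$ with $|E|\le\gamma'$ and a vector $\theta$. There are $a,b\in V$, not depending on $t$, such that
$$\theta^TF_t=\pi_t\,(e^{tv}b-a),$$
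where $\pi_t=1$ for the log link and $\pi_t=(1+e^{tv})^{-1}$ for the logit link. Outside $E'=E_{t_0}(a,b)$ we have
$$|(e^{tv}-e^{t_0v})b|\le2|t-t_0|e^{t_0v}|b|\le\frac\gamma4\,|e^{t_0v}b-a|.$$
Also $|\log(\pi_t/\pi_{t_0})|\le|t-t_0|$. Hence $\theta^TF_{t_0}=\chi\,\theta^TF_t$ outside $E'$, for a positive function $\chi$ with $|\log\chi|\le\gamma$.

Since $|E\cup E'|\le2\gamma'$, there is $f\in\mathcal F(\Lambda,E\cup E')$ with $\int F_{t_0}f=0$. The density $\tilde f=\chi f/\int\chi f$ belongs to $\mathcal F(\Lambda e^{2\gamma},E)$ and satisfies $\theta^T\int F_t\tilde f=0$. Thus no $\theta$ strictly separates the origin from the compact convex set $\{\int F_tf:f\in\mathcal F(\Lambda e^{2\gamma},E)\}$. That set therefore contains the origin. $\square$

**Proof of Theorem 1.** Put $M=2k+1$, $\gamma_0=\delta/8$, $\gamma=4^{-k}\gamma_0$ and $\Lambda_j=\exp(2\gamma_0+2j\gamma)$. Suppose that in its first $j$ passes the procedure has named $A_i+B_iy$ and received $c_i$, for $i\le k_j$. Write
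$$F_t=(A_i-c_i+B_im_t)_{i\le k_j}.$$
We choose the answers and closed intervals $I_j\subset[0,\omega]$, of length $r_j$, so that
$$F_t\text{ is }(\Lambda_j,\ 2^{-k_j-j}\gamma_0)\text{-balanced for every }t\in I_j.\tag{A.4}$$

For $j=0$ take $I_0=[0,\omega]$. There are no equations yet, and the uniform density on the complement of $E$ is bounded by $(1-\gamma_0)^{-1}\le\Lambda_0$.

Assume (A.4) for $j-1$. The earlier answers determine the functions named in pass $j$. Let $V$ be spanned by the constant function and all $A_i,B_i$ with $i\le k_j$, so that $\dim V\le M$. Lemma 2 gives a point $t_0\in I_{j-1}$, with $\epsilon=(\gamma r_{j-1})^{M^{C_0}}$.

Choose the new answers one at a time by Lemma 3, with $\phi=A_i+B_im_{t_0}$. The enlarged vector $F_{t_0}$ is $(\Lambda_{j-1},2\gamma')$-balanced, where $\gamma'=2^{-k_j-j}\gamma_0$. We have $\gamma'\ge\gamma$, because $k_j+j\le2k$. Lemma 4 now gives (A.4) with
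$$I_j=I_{j-1}\cap[t_0-\gamma\epsilon/8,\ t_0+\gamma\epsilon/8].$$
Moreover $r_j\ge\gamma\epsilon/8$. Since $\gamma\le1/8$, this implies $\gamma r_j\ge(\gamma r_{j-1})^{M^{C_0}+3}$.

After the last pass, apply (A.4) with $E=\emptyset$. For every $t\in I_J$ there is a density of $v$, bounded by $\Lambda_J\le e^{\delta/2}\le1+\delta$, under which all the answers are exact. The output is the same for all these laws, whereas $\eta(0)=t/2$. At one endpoint of $I_J$ the error is therefore at least
$$r_J/4\ \ge\ \gamma r_J\ \ge\ (\gamma\omega)^{(M^{C_0}+3)^J}\ \ge\ (\delta\omega)^{(2k+4)(M^{C_0}+3)^J}.$$
For $k\ge2$ the last exponent is at most $k^{CJ}$, with $C$ absolute. $\square$

### A.3 Proof of Theorem 2

Let $G_\alpha$ be (2.4) with $P$ in place of $\widehat P$. The constants below do not depend on $d$, $J$, $\omega$ or $\alpha\in\Theta$.

The Hessian of $\bar G_\alpha$ is $P(me^{q_\alpha-\beta^Tz}zz^T)$. By Conditions 1 and 2 it is at least $2cI$ on $\Theta$, for some $c>0$. Also
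$$\bar G_\alpha'(\beta^*)=P\big[We^{q_\alpha}z\{1-e^{\eta-\beta^{*T}z}\}\big]=O(\Delta).$$
For $\alpha,\beta\in\Theta$ put $s(\alpha,\beta)=\sum_{i\ge1}|\alpha_i-\beta_i|$. Then $|q_\alpha-q_\beta|\le s(\alpha,\beta)\le R$ on $[-1,1]$. By Taylor's theorem, $G_\alpha-\bar G_\alpha$ has gradient bounded by $Cs(\alpha,\beta)^d/d!$ and Hessian bounded by $CR^{d-1}/(d-1)!$. For $d_0$ large we obtain
$$G_\alpha''\ge cI\ \text{ on }\Theta,\qquad\|G_\alpha'(\beta^*)\|\le C\{s(\alpha,\beta^*)^d/d!+\Delta\}.\tag{A.5}$$

Next we control the sampling error simultaneously for all passes. Define
$$Z_N=\sum_{i\ge0}2^{-i}\big\{|(P_N-P)U^i|+|(P_N-P)(YU^i)|\big\}.$$
By Condition 3 and Minkowski's inequality, $EZ_N^2\le C/N$. The gradient of (2.4) involves the functions $T_d(q_\alpha-q_\beta)$, $u^lT_{d-1}(q_\alpha-q_\beta)$ and $u^le^{q_\alpha}$, with $l\le p$. All are bounded by a constant on the complex disc $|u|\le2$, so their $i$th Taylor coefficients are at most $C2^{-i}$. Hence in every pass
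$$\sup_{\beta\in\Theta}\|\widehat G_\alpha'(\beta)-G_\alpha'(\beta)\|\le C(Z_N+\tau).\tag{A.6}$$

A minimizer $\widehat\beta$ of $\widehat G_\alpha$ on the convex set $\Theta$ satisfies $\widehat G_\alpha'(\widehat\beta)^T(\widehat\beta-\beta^*)\le0$. Thus
$$c\|\widehat\beta-\beta^*\|^2\le\{G_\alpha'(\widehat\beta)-G_\alpha'(\beta^*)\}^T(\widehat\beta-\beta^*)\le\big\{\|G_\alpha'(\widehat\beta)-\widehat G_\alpha'(\widehat\beta)\|+\|G_\alpha'(\beta^*)\|\big\}\|\widehat\beta-\beta^*\|.$$
Put $e_j=\|\widehat\beta^{(j)}-\beta^*\|_1$ and $s_j=s(\widehat\beta^{(j)},\beta^*)$. Increase $d_0$ so that $d!$ dominates the constant factors. Then (A.5) and (A.6) give
$$e_j\le\{s_{j-1}/(2R)\}^d+\zeta,\qquad\zeta=C(Z_N+\tau+\Delta),$$
where $s_0\le R\omega$ and $s_j\le\min(e_j,R)$.

With exact answers and $\Delta=0$ the term $\zeta$ is absent, and induction gives $e_j\le\omega^{d^j}$.

In general we claim that $e_j\le2\max(\omega^{d^j},\zeta)$. This is clear for $j=1$. If it holds for $j$, then $s_j/(2R)\le\min\{1,\max(\omega^{d^j},\zeta)\}$. The $d$th power of this quantity is at most $\max(\omega^{d^{j+1}},\zeta)$, so the claim holds for $j+1$. Taking second moments completes the proof. $\square$

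### A.4 Proof of Theorem 3

(a) Since $\omega_N^{d^J}\le N^{-1}$, the risk bound follows from Theorem 2.

All stochastic orders in the rest of this part are uniform. Let $\ell'(\beta)$ be the left side of (4.1), the gradient of a concave function $\ell$. With probability tending to one, $P_N(Kzz^T)\ge\lambda_0I/2$. On this event $-\ell''$ is uniformly positive definite and uniformly Lipschitz on the unit neighborhood of $\Theta$.

Conditions 1 and 3 give $\ell'(\beta^*)=O_P(N^{-1/2})$. By concavity, $\widehat\beta_{MLE}$ exists with probability tending to one and equals $\beta^*+O_P(N^{-1/2})$. An unperturbed Newton-Raphson step from $\widehat\beta^{(J)}$ therefore ends within
$$C\|\widehat\beta^{(J)}-\widehat\beta_{MLE}\|^2=O_P(N^{-1})$$
of $\widehat\beta_{MLE}$. The step uses $p+1$ sums for $\ell'$ and $2p+1$ for $\ell''$. Perturbing them as in (2.2) changes the result by $O_P(\tau_N)=o_P(N^{-1/2})$.

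(b) Take $C_2=C_1+3$. Then $k^{C_1J}\le\rho_N/8$, and $k\le(\log_2N)^{1/2}$ because $\rho_N\le\log_2N$. Apply Theorem 1 with the value of $\delta$ used for Corollary 1. It gives a law $P$ whose exact answers lead to an error of at least
$$\omega_N^{k^{C_1J}}\ge N^{-1/8}.$$
Let $\boldsymbol\psi$ be the vector of nonzero functions named along these answers, each scaled so that $\|\psi_i\|=1$.

Convolve the density of $v$ periodically with a sufficiently concentrated Poisson kernel. The result is smooth, positive, bounded by $1+\delta$, and within $\tau_N/(2e)$ of the original in $L_1$. The corresponding law $P'$ belongs to $\mathcal P(\omega_N,0)$. Since $m\le e$, we have $|P'\psi_i-P\psi_i|\le\tau_N/2$.

Sample from $P'$ and put $\xi_N=N^{1/2}(P_N-P')\boldsymbol\psi$. On the event
$$\mathcal A=\{\|\xi_N\|\le1/(2\log N)\},$$
all the exact answers for $P$ satisfy (2.2). Return them on $\mathcal A$, and return the sample averages otherwise. The risk is then at least $N^{-1/4}\Pr(\mathcal A)$.

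It remains to show that $\Pr(\mathcal A)\ge N^{-o(1)}$. Let $a=(\log N)^{-2}$ and $\varphi(y)=\exp\{-\|y\|^2/(2a^2)\}$. Let $\xi$ be a centered normal vector with the covariance matrix $\Sigma$ of $\xi_N$. The third directional derivatives of $\varphi$ are $O(a^{-3})$. Also $|\psi_i|\le1+Y$, which has bounded third moment. Lindeberg's replacement of the summands by normal vectors, one at a time, gives
$$|E\varphi(\xi_N)-E\varphi(\xi)|\le Ca^{-3}k^{3/2}N^{-1/2}=N^{-1/2+o(1)}.$$
By Hadamard's inequality and the bound on $k$,
$$E\varphi(\xi)=\det(I+a^{-2}\Sigma)^{-1/2}\ge(1+Ca^{-2})^{-k/2}=N^{-o(1)}.$$
Finally, $\varphi\le1$, and $\varphi(\xi_N)\le\exp\{-(\log N)^2/8\}$ outside $\mathcal A$. Hence $\Pr(\mathcal A)\ge N^{-o(1)}$, and the risk is at least $N^{-1/4-o(1)}$. This exceeds $N^{-1/2}$ for large $N$. $\square$
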